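# Minimax Regret of Risk-Averse MNL Bandits When No-Purchase Is Rare

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of MNL bandits under conditional value-at-risk at level $\alpha$, up to logarithmic factors and for arbitrary preference parameters. With $N$ products, assortment size $2\le K\le N/4$ and horizon $T\ge\max\{N,1/\alpha\}$, it is
$$\sqrt{NT}+\sqrt{T/\alpha}+\min\Big\{T^{2/3},\sqrt{NT/(K\alpha)}\Big\}.$$
The rate for ordinary bandits is $\sqrt{NT/\alpha}$. A second display slot therefore shortens the horizon needed for learning from $N/\alpha$ to $N+1/\alpha$, and it creates a $T^{2/3}$ phase. Our upper bound extends to all monotone convex criteria, with no Lipschitz condition. We also obtain the minimax rate for entropy risk, which has no $T^{2/3}$ phase, and for every spectral risk measure when $N\ge T^{1/3}$.

## 1 Introduction

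Consider a seller who shows each customer at most $K$ of $N$ products and learns their appeal from the purchases. A seller of flights or groceries may convert nearly every serious visitor, and care most about the few visits that go badly. A natural goal is then the conditional value-at-risk $\mathrm{CVaR}_\alpha$, the average profit over the worst $\alpha$ fraction of visits.

In the multinomial logit (MNL) model, product $i$ has an unknown weight $v_i>0$, and the no-purchase option $0$ has weight $v_0=1$. A customer who is offered $S$ chooses $i\in S\cup\{0\}$ with probability
$$\frac{v_i}{W(S)},\qquad W(S)=1+\sum_{j\in S}v_j .$$

Xi, Tao and Zhou (2021) introduced MNL bandits under risk criteria. They work under the customary assumption $v_i\le1$. For tail risk this assumption is severe. It makes the no-purchase probability at least $1/(K+1)$, so *every* assortment has $\mathrm{CVaR}_\alpha=0$ when $\alpha\le 1/(K+1)$. At $\alpha=0.05$, nothing is left to optimize on a page with fewer than twenty slots.

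Once the assumption is dropped, no-purchase becomes a rare event that decides the objective. It is also the event against which the standard algorithms measure every weight. Must the seller pay to observe it separately for each product? We show that the answer is no, and we find the cost of sharing these observations between products.

## 2 Problem Formulation

The profits $1\ge r_1\ge\dots\ge r_N>0$ are known, and $r_0=0$. The weight vector $\boldsymbol v\in(0,\infty)^N$ is arbitrary. An *assortment* is a set of at most $K$ products. We assume $2\le K\le N\le T$.

Let $\mathcal D$ be the set of finitely supported distributions on $[0,1]$, and let $\delta_x$ be the point mass at $x$. Write $F(S,\boldsymbol v)\in\mathcal D$ for the distribution of the profit from $S$. For a known criterion $U:\mathcal D\to\mathbb R$, put
$$U^*=\max_{|S|\le K}U(F(S,\boldsymbol v)),\qquad \Delta(S)=U^*-U(F(S,\boldsymbol v)).$$
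At time $t$, a policy serves an assortment $S_t$ and observes the choice. Its regret is
$$\mathfrak R_T=\mathbb E\sum_{t=1}^T\Delta(S_t).$$
The minimax regret $\mathfrak R_T^*$ is the infimum over policies of the supremum of $\mathfrak R_T$ over $(\boldsymbol r,\boldsymbol v)$.

The symbols $\lesssim$, $\tilde{\mathcal O}$ and $\tilde\Theta$ hide absolute constants and fixed powers of $\ln T$. They hide no dependence on $U$, $\boldsymbol v$, $N$ or $K$.

## 3 Related Work and Our Contribution

For expected revenue with $v_i\le1$, Agrawal et al. (2019) proved regret $\tilde{\mathcal O}(\sqrt{NT})$, and Chen and Wang (2018) proved a matching lower bound for $K\le N/4$. For weights up to $B$, the leading term of Agrawal et al. is $\tilde{\mathcal O}(\sqrt{BNT})$. Saha and Gaillard (2024) improved this to $\tilde{\mathcal O}(\sqrt{\min\{B,N\}NT})$ as $T\to\infty$.

Cassel, Mannor and Zeevi (2018) studied general risk criteria in ordinary bandits. Wang, Kallus and Sun (2023) showed that the minimax CVaR regret there is $\tilde\Theta(\sqrt{NT/\alpha})$ for $\alpha<1/2$ and large $T$. Their lower bound uses Bernoulli arms, so it applies to the MNL model with $K=1$.

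The closest work is Xi, Tao and Zhou (2021). It treats bounded, quasiconvex, one-sided Lipschitz criteria with $v_i\le1$, and measures optimality against the lower bound for expected revenue. We know of no earlier result that gives the optimal dependence on the risk level for $K\ge2$.

Several of our tools have precedents:

- Optimism through upper bounds on the weights is from Agrawal et al. (2019) and the Monotone Maximum lemma of Xi, Tao and Zhou.
- Saha and Gaillard (2024) use a product, in place of no-purchase, as a reference.
- Chierichetti et al. (2026) cluster products by weight and multiply estimated ratios along a forest. They count queries, whereas our comparisons must also have small regret.
- Our tree rule is a dyadic relative of the greedy online Steiner tree (Imase and Waxman 1991).
- The exponent $2/3$ is familiar from partial monitoring (Bartók et al. 2014).

**Our Contribution.** We give an algorithm, $\mathtt{LinkedUCB}$, for all monotone convex criteria and all weights (Theorem 4). Its main new step transfers a weight estimate between two good assortments by exchanging one product. We also prove lower bounds (Theorem 11), including one which shows that the $T^{2/3}$ cost of these transfers is unavoidable for CVaR. Table 1 lists the resulting rates.

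## 4 Assumptions

**Assumption 1 (Convexity).** $U(\lambda F+(1-\lambda)F')\le\lambda U(F)+(1-\lambda)U(F')$ for all $F,F'\in\mathcal D$ and $\lambda\in[0,1]$.

**Assumption 2 (Monotonicity).** $U(F)\ge U(F')$ whenever $F$ stochastically dominates $F'$. We normalize $U(\delta_0)=0$ and $U(\delta_1)=1$.

The criterion enters our bounds through
$$\omega(p)=\sup_{F\in\mathcal D}\big[U(F)-U((1-p)F+p\delta_0)\big],\qquad
\Psi(n)=\sup_{0<p\le1}\omega(p)\min\{n,\sqrt{n/p}\}.$$
Thus $\omega(p)\in[0,1]$ is the largest damage from losing a fraction $p$ of the sales. We will see that $\Psi(n)$ is the regret of learning one no-purchase probability over $n$ steps. By its definition, $\Psi(n)$ is nondecreasing and $\Psi(n)/n$ is nonincreasing.

The next assumption is used only for lower bounds.

**Assumption 3 (Regularity).** For all $x$ and $p$, we have $U(\delta_x)=x$ and $\omega(p)=1-U((1-p)\delta_1+p\delta_0)$. Moreover, $\omega(p)\to0$ as $p\to0$.

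Section 7 verifies the three assumptions for the criteria in Table 1.

| Criterion | Bound of Xi et al. ($v_i\le1$) | Minimax regret (all weights) |
|---|---|---|
| $\mathrm{CVaR}_\alpha$, $\alpha\ge1/T$ | $\sqrt{NT}/\alpha$ | $\sqrt{NT}+\sqrt{T/\alpha}+\min\{T^{2/3},\sqrt{NT/(K\alpha)}\}$ |
| Entropy risk, $1\le\theta\le\ln T$ | $e^\theta\sqrt{NT}/\theta$ | $\sqrt{NT}+\sqrt{e^\theta T}$ |
| Any spectral measure, $N\ge T^{1/3}$ | not stated | $\sqrt{NT}+\Psi(T)$ |
| Distortion $p^\beta$, $\beta\le1/3$ | not stated | $\sqrt{NT}+T^{1-\beta}$ |

*Table 1: Rates for $2\le K\le N/4$, up to logarithmic factors.*

## 5 Algorithms

The ratio of two weights can be measured without seeing a no-purchase. We therefore measure a few products against no-purchase and link the others to them. The obstacle is that mixing two good assortments may give a bad one.

Two facts keep this cost small. First, replacing a product by a more profitable one costs at most an amount proportional to the difference of their weights. Second, any number of points in an interval can be joined by a shallow tree of small total length.

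Put $L=\ln(8T^4)$ and $Q(\eta)=\lceil100L/\eta^2\rceil$ for $0<\eta\le1$. An estimate $\hat c$ of $c>0$ is *$\eta$-accurate* if $|\ln(\hat c/c)|\le\eta$.

**Comparisons.** For disjoint $B,B'\subset S\cup\{0\}$, the routine $\mathtt{Compare}(S,B,B',\eta)$ serves $S$ until each of $B$ and $B'$ has been chosen at least $Q(\eta)$ times. It returns the count of $B$ divided by the count of $B'$. We omit braces around singletons.

**Classes.** Products are activated in the order $1,2,\dots$ and placed in classes. Each class is named after an *anchor* $y$ and has a scale $w_y$. At the start there is only class $0$, with $w_0=2$. The routine $\mathtt{Activate}(i)$ takes the following steps until $i$ has a class.

1. Serve $\{i\}$ for $\lceil1600L\rceil$ steps. If $i$ is bought with frequency at most $0.6$, it joins class $0$.
2. For each anchor $y\ne0$, serve $\{i,y\}$ for $\lceil1600L\rceil$ steps. If both products are bought with frequency at least $0.15$, then $i$ joins class $y$.
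3. Make $i$ the anchor and first member of a new class, with $w_i=18\cdot\mathtt{Compare}(\{i\},i,0,1)$.

For $i$ in class $y(i)$, define $x_i=\sqrt{v_i/w_{y(i)}}$. The algorithm keeps an upper estimate $\bar x_i$ and a width $\epsilon_i$, both initially $1$. It sets $\bar v_i=w_{y(i)}\bar x_i^2$.

**Certificates.** A *supporting utility* at $F$ is a nondecreasing function $u$ on $[0,1]$ such that $\int u\,dF'\le U(F')$ for all $F'\in\mathcal D$, with equality at $F$. Lemma 5 shows that one exists whenever we need it.

Given a set $A$ of products with positive weights $\bar{\boldsymbol v}$, let $S$ maximize $U(F(S,\bar{\boldsymbol v}))$ among assortments contained in $A$. Let $z$ be the maximum, and let $u$ be a supporting utility at $F(S,\bar{\boldsymbol v})$. Put
$$a_i=u(r_i)-z\quad(i\in[N]),\qquad b=z-u(0).$$
We call $(S,z,\boldsymbol a,b)$ a *certificate* for $(A,\bar{\boldsymbol v})$.

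---

**Algorithm 1: $\mathtt{LinkedUCB}$, with threshold $\epsilon^*\in[0,\infty]$**

Start with the active set $A=\emptyset$. Repeat the following *episode* until time runs out.

1. Compute a certificate for $(A,\bar{\boldsymbol v})$. If $A\neq[N]$ and the first inactive product $i$ has $U(\delta_{r_i})>z$, run $\mathtt{Activate}(i)$, add $i$ to $A$, and repeat this step.
2. Put $d_i=2a_iw_{y(i)}\bar x_i\epsilon_i$ and $D=\sum_{i\in S}d_i$. If $D\le1/T$, serve $S$ until the end.
3. Partition $S$ according to the pair $(y(i),\epsilon_i)$. Let $G$ be a part with the largest $\sum_{i\in G}d_i$, and let $(y,\epsilon)$ be its pair. Put $w=w_y$, $k=|G|$ and $i_G=\min G$.
4. Choose a *pivot* $j$ and an estimate $\hat v_j$ by the first rule that applies. The *direct estimate* is $\mathtt{Compare}(S,j,0,\epsilon/4)$.
   - (i) If $y=0$, take $j=0$ and $\hat v_j=1$.
   - (ii) If $y\in S$, take $j=y$. Compute the direct estimate the first time this rule applies to $(y,\epsilon)$, and reuse it afterwards.
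   - (iii) If $\epsilon<\epsilon^*$, take $j=i_G$ and compute the direct estimate.
   - (iv) Otherwise take $j=i_G$ and obtain $\hat v_j$ from $\mathtt{Link}$, described below.
5. Serve $S$ until $j$ has been chosen $Q(\epsilon/4)$ times, and let $n_i$ be the count of option $i$ in this step. For each $i\in G$, set
$$\hat x_i=\sqrt{\frac{\hat v_jn_i}{wn_j}},\qquad \bar x_i\leftarrow\min\{1,\hat x_i+\epsilon/4\},\qquad\epsilon_i\leftarrow\epsilon/2.$$

---

**Links.** Each call to $\mathtt{Link}$ stores a *record* of the data of its episode. The record has *position* $\bar x_j$, taken before Step 5, and *type* $(y,\epsilon,\lceil\log_2k\rceil,\lceil\log_2D\rceil)$. Records of one type have distinct pivots, because Step 5 halves the width of the pivot. They are arranged in a tree as follows.

A *cell* is an interval $((s-1)\ell,s\ell]\subset(0,1]$, where $s$ is an integer and $\ell\in\{1,\frac12,\dots,\epsilon\}$. Its *owner* is the first record of the type whose position lies in it. The first record of a type is the root, and it uses the direct estimate. A later record finds the shortest cell that contains its position and is owned by an earlier record. That owner is its parent.

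The new record estimates the ratio of its pivot's weight to that of the parent's pivot, and multiplies the parent's estimate by this ratio. To describe the measurement, call the two pivots $h<l$, so that $r_h\ge r_l$, and put $\eta=\epsilon/(8L)$.

- If the assortment $H$ of either record contains both pivots, estimate $v_h/v_l$ by $\mathtt{Compare}(H,h,l,\eta)$.
- Otherwise let $H$ be the assortment of the record with pivot $l$. Put $H'=(H\setminus\{l\})\cup\{h\}$ and $R=(H\setminus\{l\})\cup\{0\}$. Estimate $v_h/v_l$ by
$$\mathtt{Compare}(H',h,R,\eta)\,/\,\mathtt{Compare}(H,l,R,\eta).$$

**Theorem 4.** *Let $U$ satisfy Assumptions 1 and 2.*

*(a) With $\epsilon^*=T^{-1/3}$ or $\epsilon^*=\infty$, according to whether the first or second term attains the minimum below, $\mathtt{LinkedUCB}$ satisfies, for all $\boldsymbol r$ and $\boldsymbol v$,*
$$\mathfrak R_T\lesssim\sqrt{NT}+\Psi(T)+\min\Big\{T^{2/3},\ \frac NK\Psi\Big(\frac{KT}N\Big)\Big\}.$$

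*(b) Suppose also that $U(F)=\phi(\int\psi\,dF)$, where $\psi$ is nondecreasing and $\phi$ is convex, differentiable and strictly increasing. As the supporting utility at $F$, use $u=\phi(\lambda)+\phi'(\lambda)(\psi-\lambda)$ with $\lambda=\int\psi\,dF$. Then $\epsilon^*=0$ gives*
$$\mathfrak R_T\lesssim\sqrt{NT}+\Psi(T).$$

The first lemma takes the place of a Lipschitz condition. However large $b$ is, the coefficients $a_i$ of the products are at most one.

**Lemma 5 (Certificates).** *Certificates exist. Each satisfies $1\ge a_1\ge\dots\ge a_N$ and, for every assortment $S'$ and all weights $\boldsymbol v'$,*
$$\Big(1+\sum_{i\in S'}v_i'\Big)\big(z-U(F(S',\boldsymbol v'))\big)\le b-\sum_{i\in S'}a_iv_i'.\tag{1}$$
*Moreover:*

*(a) We have $b=\sum_{i\in S}a_i\bar v_i$, and $a_i\ge0$ on $S$. If $h\in A\setminus S$ and $a_h>0$, then $|S|=K$ and $a_h\bar v_h\le a_i\bar v_i$ for all $i\in S$.*

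*(b) If $\bar{\boldsymbol v}\ge\boldsymbol v$ on $A$, then $z\ge U(F(S',\boldsymbol v))$ for all assortments $S'\subset A$.*

*(c) If $\bar{\boldsymbol v}\ge\boldsymbol v$ on $A$, then $\sum_{i\in S}a_iv_i\le W(S)\,\omega(1/W(S))$.*

*Proof.* Let $0=s_0<\dots<s_m$ be the atoms of $F=F(S,\bar{\boldsymbol v})$. This distribution is in the relative interior of the simplex on these atoms. By convexity, $U$ has an affine minorant $F'\mapsto\int u\,dF'$ on that simplex which is tight at $F$.

Moving a little mass of $F$ from $s_{i+1}$ to $s_i$ does not increase $U$, so $u(s_i)\le u(s_{i+1})$. Extend $u$ to $[0,1]$ by rounding its argument down to an atom. Rounding a distribution down does not increase $U$, so $u$ is a supporting utility.

Any supporting utility has $u(x)\le U(\delta_x)\le1$, and $z\ge0$. Hence $a_i\le1$. Inequality (1) restates $\int u\,dF(S',\boldsymbol v')\le U(F(S',\boldsymbol v'))$.

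For (a), take $\boldsymbol v'=\bar{\boldsymbol v}$ in (1). This gives $\sum_{i\in S'}a_i\bar v_i\le b$ for all assortments $S'\subset A$, with equality at $S$. The claims follow by deleting, adding or exchanging one product.

For (b), take a certificate for $(A,\boldsymbol v)$ and apply (1) to its own assortment, with $\boldsymbol v'=\bar{\boldsymbol v}$. By (a), the right side is nonpositive. So raising the weights does not lower the value of that assortment.

For (c), we may assume $S\ne\emptyset$. Let $F_+$ be $F(S,\boldsymbol v)$ conditioned on a purchase. By (b),
$$\omega(1/W(S))\ge U(F_+)-U(F(S,\boldsymbol v))\ge\int u\,dF_+-z=\frac{\sum_{i\in S}a_iv_i}{W(S)-1}.\qquad\square$$

A *run* is a block of steps in which one instruction serves a fixed assortment $S$. After $t$ steps, its *exposure* is $\tau=t/W(S)$ and its regret is $\tau W(S)\Delta(S)$. For $B\subset S\cup\{0\}$, put $v(B)=\sum_{i\in B}v_i$, and let $n_B$ count the choices from $B$ during the run.

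**Lemma 6.** *With probability at least $1-1/T$,*
$$\big|\sqrt{n_B}-\sqrt{\tau v(B)}\big|\le\sqrt L\tag{2}$$
*at every step of every run, for every $B$ that is a singleton or the complement of one in $S\cup\{0\}$. On this event:*

*(a) If $n_B\ge Q(\eta)$, then $n_B$ is an $\eta/4$-accurate estimate of $\tau v(B)$.*

*(b) For such sets $B,B'$, a completed call to $\mathtt{Compare}$ gives an $\eta/2$-accurate estimate of $v(B)/v(B')$. Every call, completed or not, has exposure at most $4Q(\eta)/\min\{v(B),v(B')\}$.*

*Proof.* The Chernoff bound and $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$ show that a binomial variable $X$ has $|\sqrt X-\sqrt{\mathbb EX}|>\sqrt L$ with probability at most $2e^{-L}$. Given the past, the choices in a run are a prefix of an i.i.d. sequence. A union bound over $T$ starting times, $T$ lengths and $2(N+1)\le4T$ sets proves (2).

If $n_B\ge Q(\eta)$, then $\sqrt{\tau v(B)/n_B}$ is within $\eta/10$ of $1$. This gives both accuracy claims. If $n_B\le Q(\eta)$, then $\tau v(B)\le4Q(\eta)$. At every step of $\mathtt{Compare}$, one of the two counts is at most $Q(\eta)$. $\square$

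The complement of this event contributes at most $1$ to the regret. For the rest of the section we work on the event.

**Lemma 7.** *There are $\mathcal O(L)$ classes. Products in class $0$ have $v_i\le w_0$. Products in a class $y\ne0$ have $v_i>1$ and*
$$w_y/324\le v_i\le w_y.\tag{3}$$

*Proof.* By (2), the frequencies in the tests of $\mathtt{Activate}$ have error at most $1/20$. So passing the first test implies $v_i\le2$, and failing it implies $v_i>1$. Passing the second test implies $v_y/9\le v_i\le9v_y$. Lemma 6 gives $9v_y\le w_y\le36v_y$, and (3) follows.

If $v_i,v_y>1$ are within a factor of two, each product is bought from $\{i,y\}$ with probability at least $1/4$, so the second test passes. The weights of distinct nonzero anchors therefore differ by a factor of more than two. An anchor whose comparison finishes has weight at most $T$. This bounds the number of classes. $\square$

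A completed Step 5 takes at least $4/\epsilon^2$ time steps, so all widths stay at least $T^{-1/2}$. Hence there are $\mathcal O(L^2)$ pairs $(y,\epsilon)$, and each product lies in $G$ in $\mathcal O(L)$ episodes. Every record has $1/T<D\le36T^2$, so there are $\mathcal O(L^4)$ types.

**Lemma 8.** *The tree of each type has depth at most $L$. If it has $m$ records of width $\epsilon$, the distances between the positions of children and their parents sum to at most $L+m\epsilon$.*

*Proof.* A record that finds its parent through a cell of length $2^{-s}$ can own only shorter cells. By induction, the owner of a cell of length $2^{-s}$ has depth at most $s$. So all depths are at most $\log_2(1/\epsilon)+1\le L$.

A cell longer than $\epsilon$ is used to find a parent at most once. Indeed, its owner owns one half, and after one use the other half has an owner too. The lengths of all such cells sum to $\log_2(1/\epsilon)$. Every other use contributes at most $\epsilon$. $\square$

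**Lemma 9.** *Every active product always satisfies $x_i\le\bar x_i\le\min\{1,x_i+\epsilon_i\}$. Every completed Step 5 has $\tau w\ge900L/\epsilon^2$. A product $i$ is activated only if $U(\delta_{r_i})\ge U^*$. After Step 1 we have $z\ge U^*$ and*
$$W(S)\Delta(S)\le b-\sum_{i\in S}a_iv_i\le D.\tag{4}$$
*After Step 3 we have $a_{i_G}>0$ and*
$$D\lesssim w\epsilon\sum_{i\in G}a_i\bar x_i\le w\epsilon k\,a_{i_G}.\tag{5}$$

*Proof.* The bounds on $\bar x_i$ hold at activation by Lemma 7. A direct estimate is $\epsilon/8$-accurate, and the ratio on each tree edge is $\epsilon/(8L)$-accurate. By Lemma 8, $\hat v_j$ is always $\epsilon/4$-accurate.

At the end of Step 5, $n_j\ge1600L/\epsilon^2$ is an $\epsilon/16$-accurate estimate of $\tau v_j$. Thus $\tau w\ge\tau v_j\ge900L/\epsilon^2$, and (2) gives
$$\big|\sqrt{n_i/(\tau w)}-x_i\big|\le\epsilon/30\qquad(i\in G).$$
We have $\hat x_i=\kappa\sqrt{n_i/(\tau w)}$ with $\kappa=\sqrt{\tau\hat v_j/n_j}$. Here $|\ln\kappa|\le5\epsilon/32$, so $|\kappa-1|\le0.17\epsilon$. Therefore
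$$|\hat x_i-x_i|\le0.17\epsilon+1.17\epsilon/30<\epsilon/4,$$
and the update preserves the bounds on $\bar x_i$.

Let $i$ be the first inactive product. Any $F(S',\boldsymbol v)$ is a mixture of $F(S'\cap A,\boldsymbol v)$ and point masses at profits at most $r_i$. Assumptions 1 and 2 and Lemma 5(b) give $U^*\le\max\{z,U(\delta_{r_i})\}$. If all products are active, Lemma 5(b) gives $U^*\le z$ directly. This proves both claims about Step 1.

Inequality (4) follows from (1), Lemma 5(a) and $\bar v_i-v_i\le2w_{y(i)}\bar x_i\epsilon_i$. Finally, $G$ makes the largest of $\mathcal O(L^2)$ contributions to $D>0$, and $a_{i_G}=\max_{i\in G}a_i$. This gives (5). $\square$

The next lemma is the main step. A link uses $R$ as a common reference, and this is slow if $R$ is rarely chosen. The optimality of $H$ implies that this happens only when $a_l$ is small, and then the run is correspondingly cheap.

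**Lemma 10 (Cost of a Link).** *Linking a record to its parent incurs regret*
$$\lesssim\frac k\epsilon+\frac{|x_h-x_l|}{\epsilon^2}.$$
*In the setting of Theorem 4(b), the second term can be omitted.*

*Proof.* The two records share $w$ and $\epsilon$, and their values of $k$ and of $D$ agree within a factor of two. If one assortment contains both pivots, (3) shows that the exposure is $\lesssim1/(w\epsilon^2)$. By (4) and (5), the regret is $\lesssim k/\epsilon$.

Otherwise, let $\boldsymbol a,b,\bar{\boldsymbol v},D$ refer to the episode with pivot $l$. Since $h<l$, product $h$ was active in that episode, and $a_h\ge a_l>0$. Since $h\notin H$, Lemma 5(a) gives $|H|=K\ge2$. For any $q\in H\setminus\{l\}$, it also gives
$$\bar v_q\ge a_q\bar v_q\ge a_h\bar v_h\ge a_lw/324.$$
Whatever the class of $q$, Lemma 7 implies $\bar v_q\le324(1+v_q)\le324\,v(R)$. So $v(R)$, $v_h$ and $v_l$ are all at least $a_lw/324^2$. Both comparisons therefore have exposure
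$$\tau\lesssim\frac1{a_lw\epsilon^2}.\tag{6}$$
By (4) and (5), $W(H)\Delta(H)\le D\lesssim a_lw\epsilon k$. By (1) and (4),
$$W(H')\Delta(H')\le D+a_lv_l-a_hv_h\le D+2a_lw|x_h-x_l|.$$
Multiplying these bounds by (6) proves the first claim.

For the second claim, put $\lambda_S=\int\psi\,dF(S,\boldsymbol v)$ and $\lambda^*=\max_{|S|\le K}\lambda_S$. Define
$$\Gamma(S)=\phi'(\lambda^*)W(S)(\lambda^*-\lambda_S)=\phi'(\lambda^*)\sum_{i\in S\cup\{0\}}v_i\big(\lambda^*-\psi(r_i)\big).$$
Convexity of $\phi$ gives $\Gamma(S)\ge W(S)\Delta(S)\ge0$ for every assortment. In any record, $z=\phi(\lambda)\ge U^*$, so $\lambda\ge\lambda^*$. The assortment of that record therefore satisfies
$$\Gamma(S)\le\phi'(\lambda)W(S)(\lambda-\lambda_S)=b-\sum_{i\in S}a_iv_i\le D,$$
with the record's own $\boldsymbol a$, $b$ and $D$.

Let $J$ be the assortment of the record with pivot $h$, and put $J'=(J\setminus\{h\})\cup\{l\}$. Since $\Gamma$ is a constant plus a sum over products,
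$$W(H')\Delta(H')\le\Gamma(H')+\Gamma(J')=\Gamma(H)+\Gamma(J)\le3D.$$
Multiplying by (6) gives regret $\lesssim k/\epsilon$. $\square$

*Proof of Theorem 4.* Step 2 costs at most $1$ by (4). We bound the other runs by kind, including any run cut short by the horizon.

*Step 5.* Put $M_i=\sum_{t:\,i\in S_t}v_i/W(S_t)$, so that $\sum_iM_i\le T$. If $i\in G$ in an episode with $\epsilon<1$, then $i$ took part in a completed Step 5 at width $2\epsilon$. Lemma 9 then gives $M_i\ge x_i^2/\epsilon^2$. In every case, $x_i/\epsilon\le1+\sqrt{M_i}$. Each product lies in $G$ only $\mathcal O(L)$ times, so
$$\sum_{\text{episodes}}\sum_{i\in G}\Big(1+\frac{x_i}\epsilon\Big)\lesssim\sum_{i=1}^N\big(1+\sqrt{M_i}\big)\le2\sqrt{NT}.\tag{7}$$
Every pivot has $v_j\ge w/324$, so (2) shows that Step 5 has exposure $\lesssim1/(w\epsilon^2)$. By (4), (5) and $\bar x_i\le x_i+\epsilon$, its regret is $\lesssim\sum_{i\in G}(1+x_i/\epsilon)$. The total is $\lesssim\sqrt{NT}$.

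*Links.* Here $y\ne0$, so $x_i\ge1/18$ on $G$. By (7), the terms $k/\epsilon$ in Lemma 10 sum to $\lesssim\sqrt{NT}$. Each position lies in $[x_j,x_j+\epsilon]$. In a tree with $m$ records, Lemma 8 therefore gives
$$\sum\frac{|x_h-x_l|}{\epsilon^2}\le\frac L{\epsilon^2}+\frac{2m}\epsilon .$$
The last term is absorbed by the terms $k/\epsilon$. There are $\mathcal O(L^4)$ trees, so links cost $\lesssim\sqrt{NT}+(\epsilon^*)^{-2}$. In the setting of part (b), they cost $\lesssim\sqrt{NT}$.

*Activation.* The tests take $\lesssim N$ steps in total. Consider the comparison made for a new anchor $i$. Let $t$ be its length, and put $p=1/(1+v_i)$. Lemma 9 gives $\Delta(\{i\})\le\omega(p)$, and Lemma 6 gives $tp\lesssim1$. Its regret is thus at most $t\omega(p)\lesssim\Psi(t)\le\Psi(T)$. Activation costs $\lesssim N+\Psi(T)$ in total.

*Direct estimates.* Consider one of length $t$, and put $p=1/W(S)$. As $y\ne0$, inequalities (3) and (5) and Lemma 5(c) give
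$$D\lesssim\epsilon\sum_{i\in G}a_iv_i\le\epsilon W(S)\,\omega(p).\tag{8}$$
Hence $\Delta(S)\lesssim\epsilon\,\omega(p)$. Since $v_j>1$, Lemma 6 gives $tp\lesssim\epsilon^{-2}$, so
$$t\epsilon\,\omega(p)\lesssim\omega(p)\min\{t,\sqrt{t/p}\}\le\Psi(t).\tag{9}$$
Rule (ii) and the roots of the trees make $\mathcal O(L^4)$ direct estimates. These cost $\lesssim\Psi(T)$ in total.

Under rule (iii), $\Delta(S)\lesssim\epsilon<\epsilon^*$, so the total cost is $\lesssim\epsilon^*T$. We need a second bound for this rule. The anchor $y$ is the first member of its class, so $a_y\ge a_{i_G}>0$. Since $y\notin S$, Lemma 5(a) gives $a_y\bar v_y\le b/K$. By (3) and (5), $D\lesssim\epsilon kb/K$. By (4), (8) and Lemma 5(c),
$$b\le D+\sum_{i\in S}a_iv_i\lesssim W(S)\,\omega(p).$$
Thus $\Delta(S)\lesssim(k/K)\epsilon\,\omega(p)$, and by (9) the run costs $\lesssim(k/K)\Psi(t)$.

Put $t_0=KT/N$. The two monotonicity properties of $\Psi$ give $\Psi(t)\le(1+t/t_0)\Psi(t_0)$. Over the runs of rule (iii), we have $k\le K$, $\sum k\lesssim N$ and $\sum t\le T$. Hence
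$$\sum\frac kK\Psi(t)\le\Big(\frac{\sum k}K+\frac{\sum t}{t_0}\Big)\Psi(t_0)\lesssim\frac NK\Psi(t_0).$$

Adding all contributions,
$$\mathfrak R_T\lesssim\sqrt{NT}+\Psi(T)+\min\Big\{\epsilon^*T,\frac NK\Psi\Big(\frac{KT}N\Big)\Big\}+(\epsilon^*)^{-2},$$
where the last term is absent in the setting of part (b). The stated choices of $\epsilon^*$ prove both parts. $\square$

The proof evaluates $\omega$ only at no-purchase probabilities of actual assortments. If all $v_i\le1$, we may therefore replace $\Psi(n)$ by $\sqrt{(K+1)n}$, and $\epsilon^*=\infty$ gives regret $\tilde{\mathcal O}(\sqrt{NT})$. The other two terms matter only beyond the customary assumption.

## 6 Lower Bounds

**Theorem 11.** *Let $K\le N/4$.*

*(a) Under Assumptions 1–3, $\mathfrak R_T^*=\Omega\big(\Psi(T)+\sqrt{NT}/\ln T\big)$.*

*(b) For $U=\mathrm{CVaR}_\alpha$ with $0<\alpha\le1$,*
$$\mathfrak R_T^*=\Omega\Big(\sqrt{NT}+\min\{T,\sqrt{T/\alpha}\}+\min\big\{T^{2/3},\sqrt{NT/(K\alpha)}\big\}\Big).$$

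We use the following standard change of measure.

**Lemma 12.** *Form a second instance from a first by multiplying the weights of a set $B$ of products by $1+\epsilon$, where $\epsilon>0$. Let $P_t$ be the probability, in the first instance, of a purchase from $B$ when $S_t$ is served. Every function $Z$ of the history with values in $[0,T]$ satisfies*
$$\mathbb E_{\rm second}Z\le\mathbb E_{\rm first}Z+\frac{\epsilon T}2\Big(\mathbb E_{\rm first}\sum_{t=1}^TP_t(1-P_t)\Big)^{1/2}.$$

*Proof.* The divergence in one step is $\ln(1+\epsilon P_t)-P_t\ln(1+\epsilon)$. As a function of $P_t$, it vanishes at $0$ and $1$, and its second derivative is at least $-\epsilon^2$. It is therefore at most $\epsilon^2P_t(1-P_t)/2$. Apply the chain rule and Pinsker's inequality. $\square$

*Proof of Theorem 11.* By Assumptions 1–3, $\omega$ is concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. For CVaR, Section 7 shows that $\omega(p)=\min\{1,p/\alpha\}$ and $\Psi(T)=\min\{T,\sqrt{T/\alpha}\}$. Each term has its own construction.

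*The term $\Psi(T)$.* By concavity, restricting the supremum in $\Psi$ to $p\le1/2$ loses at most a factor of two. Fix such a $p$, put $m=\lceil10\sqrt{Tp}\rceil$, and consider the points $p(s/m)^2$ for $s=0,\dots,m$. Between two consecutive points, $\omega$ rises by at least $\omega(p)/m$. If the lower point is $0$, move it slightly upward. We obtain $0<q<q'\le1/2$ with
$$\gamma:=\omega(q')-\omega(q)\ge\frac{\omega(p)}{2m},\qquad
\mathrm{kl}(q,q')\le\frac{(q'-q)^2}{q'(1-q')}\le8(\sqrt{q'}-\sqrt q)^2\le\frac{0.08}T.$$

Give product $1$ profit $1$. Its weight is $1/q-1$ in one instance and $1/q'-1$ in another. Give all other products profit $\rho=1-(\omega(q)+\omega(q'))/2$ and weight $M$, and let $M\to\infty$.

Any assortment containing one of these other products has value at most $\rho+o(1)$, by convexity. Its choice distributions in the two instances have divergence $o(1)$. Also, $\{2\}$ has value at least $\rho-\omega(1/(1+M))=\rho-o(1)$.

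Take $M$ large. In the first instance, every assortment other than $\{1\}$ has gap at least $\gamma/3$. In the second, $\{1\}$ has gap at least $\gamma/3$. The laws of the histories have divergence at most $0.1$, and so total variation distance at most $1/4$. The two regrets therefore sum to at least
$$\gamma T/4=\Omega\big(\omega(p)\min\{T,\sqrt{T/p}\}\big).$$

*The term $\sqrt{NT}$.* We adapt the argument of Chen and Wang (2018). Fix $0<q\le1/2$, and put $\gamma=\omega(2q)-\omega(q)$ and $\epsilon=\frac12\sqrt{N/T}$. Let all profits be $1$. In instance $B$, the products in $B$ have weight $(1+\epsilon)/(Kq)$ and the others have weight $1/(Kq)$.

Suppose $|B|=K$ and $S$ misses $s$ products of $B$. Then $W(S)\le W':=W(B)-\epsilon s/(Kq)$, and $1/q\le W'\le W(B)\le2/q$. By concavity, $\omega$ has slope at least $\gamma/q$ on $[0,q]$. Hence
$$\Delta(S)\ge\omega(1/W')-\omega(1/W(B))\ge\frac{\gamma\epsilon s}{4K}.$$

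Let $Z_i$ count the steps at which $i$ is offered. For $|B'|=K-1$, Lemma 12 and Jensen's inequality give
$$\frac1{N-K+1}\sum_{i\notin B'}\mathbb E_{B'\cup\{i\}}Z_i\le\frac{KT}{N-K+1}+\frac{\epsilon T}2\sqrt{\frac T{N-K+1}}\le\frac{2T}3.$$
Average over $B'$. For a uniformly random $B$ of size $K$, the regret is then at least $\gamma\epsilon T/12=\gamma\sqrt{NT}/24$.

For CVaR, $q=\alpha/2$ gives $\gamma=1/2$. In general, put $J=\lceil\log_2T\rceil$. If $\omega(2^{-J})\ge1/2$, then $\Psi(T)\ge T/2$ and the first construction suffices. Otherwise one of $q=2^{-1},\dots,2^{-J}$ has $\gamma\ge1/(2J)$. This proves (a).

*The last term for CVaR.* If $\alpha>1/2$, this term is at most $\sqrt{NT}$, so assume $\alpha\le1/2$. Split the products into $m=\lfloor N/K\rfloor\ge4$ groups, each of size at least $K$. Products in group $s$ have profit $\rho_s$ and weight $(W_s-1)/K$, where
$$\rho_s=1-\frac{s-1}{2m},\qquad\frac1{W_s}=p_s:=\alpha\Big(1-\frac1{4\rho_s}\Big).$$
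Call this the base instance. Serving $K$ products of group $s$ gives the distribution $F_s=p_s\delta_0+(1-p_s)\delta_{\rho_s}$. Its CVaR is $\rho_s(1-p_s/\alpha)=1/4$. If $S$ has $k_s$ products from group $s$, then
$$F(S,\boldsymbol v)=\mu_0\delta_0+\sum_{s=1}^m\mu_sF_s,\qquad\mu_s=\frac{k_sW_s}{KW(S)},\quad\mu_0=\frac{1-|S|/K}{W(S)}.\tag{10}$$

We use the formula of Rockafellar and Uryasev (2002),
$$\mathrm{CVaR}_\alpha(F)=\max_{\xi\in[0,1]}f_F(\xi),\qquad f_F(\xi)=\xi-\frac1\alpha\int(\xi-x)^+\,dF(x).\tag{11}$$
The function $f_{F_s}$ has slope $1/(4\rho_s)\ge1/4$ below $\rho_s$ and slope $1-1/\alpha\le-1$ above it. So $f_{F_s}(\xi)\le\frac14-\frac14|\xi-\rho_s|$. Also $f_{\delta_0}\le0$. For any $\xi$, at most one $\rho_s$ is at distance less than $1/(4m)$ from $\xi$. Since $f_F$ is affine in $F$, we obtain $U^*=1/4$ and
$$\Delta(S)\ge\frac{1-\max_{s\ge1}\mu_s}{16m}.$$
The probability of a purchase from group $s$ is $P^{(s)}=\mu_s(1-p_s)\ge\mu_s-\alpha$. Therefore
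$$\sum_{s=1}^mP^{(s)}(1-P^{(s)})\le2\big(1-\max_sP^{(s)}\big)\le2\alpha+32m\,\Delta(S).\tag{12}$$
Thus information about the groups either arrives at rate $\alpha$ or is paid for with regret.

Define instance $s$ by multiplying the weights of group $s$ by $1+\epsilon$, where $0<\epsilon\le1$. Since $W_s\ge2$, the probability $p_s$ falls to at most $(1-\epsilon/3)p_s$. The value of group $s$ thus rises by at least $(\rho_s-\frac14)\epsilon/3\ge\epsilon/12$. Each $W(S)$ at most doubles, so the other components of (10) keep total mass at least $(1-\mu_s)/2$. Here $\mu_s=\mu_s(S)$ still refers to the base instance. By convexity, the gap of $S$ in instance $s$ is at least $\epsilon(1-\mu_s)/24$.

Let $\mathfrak R$ be the worst-case regret of a policy, and put $Z_s=\sum_t\mu_s(S_t)$. Then $\sum_sZ_s\le T$. Lemma 12, Jensen's inequality and (12) give
$$\frac1m\sum_{s=1}^m\mathbb E_sZ_s\le\frac Tm+\frac{\epsilon T}2\sqrt{\frac{2\alpha T}m+32\mathfrak R}.$$
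Choose $\epsilon=(1+2\alpha T/m+32\mathfrak R)^{-1/2}$. The right side is at most $3T/4$, so $\mathfrak R\ge\epsilon T/96$. Equivalently,
$$\mathfrak R^2\Big(1+\frac{2\alpha T}m+32\mathfrak R\Big)\ge\frac{T^2}{96^2}.$$
It follows that $\mathfrak R=\Omega(\min\{T,\sqrt{mT/\alpha},T^{2/3}\})$, which proves (b). $\square$

In every instance of the last construction, each optimal assortment consists of $K$ products from one group. For a policy that serves only such assortments, the term $32m\Delta(S)$ in (12) vanishes. The same proof then gives regret $\Omega(\min\{T,\sqrt{NT/(K\alpha)}\})$. To do better, a policy must serve assortments that are suboptimal in *every* instance of the family.

## 7 Examples of Risk Criteria

Throughout this section, $K\le N/4$.

### 7.1 Spectral Risk Measures

Let $g:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. Writing $F(x)$ for the distribution function, define
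$$U_g(F)=\int_0^1\big(1-g(F(x))\big)\,dx .$$

**Proposition 13.** *$U_g$ satisfies Assumptions 1–3 with $\omega=g$. If $N\ge T^{1/3}$ or $\Psi(T)\ge T^{2/3}$, then $\mathfrak R_T^*=\tilde\Theta(\sqrt{NT}+\Psi(T))$.*

*Proof.* Convexity, monotonicity and $U_g(\delta_x)=x$ follow directly from the properties of $g$. Concavity gives $g(s+p(1-s))-g(s)\le g(p)$ for $s\in[0,1]$. Hence $\omega(p)\le g(p)$, and $F=\delta_1$ attains this value. Under either condition, the last term of Theorem 4(a) is absorbed by the other two. Theorem 11(a) matches the resulting bound. $\square$

For example, $g(p)=p^\beta$ with $0<\beta\le1/3$ has $\Psi(T)=T^{1-\beta}\ge T^{2/3}$.

### 7.2 Conditional Value-at-risk

$\mathrm{CVaR}_\alpha$ is the spectral measure with $g(p)=\min\{1,p/\alpha\}$.

**Proposition 14.** *For $1/T\le\alpha\le1$,*
$$\mathfrak R_T^*=\tilde\Theta\Big(\sqrt{NT}+\sqrt{T/\alpha}+\min\big\{T^{2/3},\sqrt{NT/(K\alpha)}\big\}\Big),$$
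*and this rate is attained in polynomial time. For $\alpha<1/T$, we have $\mathfrak R_T^*=\Theta(T)$.*

*Proof.* The supremum defining $\Psi$ is attained at $p=\alpha$, so $\Psi(n)=\min\{n,\sqrt{n/\alpha}\}$. Theorems 4(a) and 11(b) give the rates.

The only nontrivial computation is that of a certificate. The maximum in (11) is attained at some $\xi\in\{0,r_1,\dots,r_N\}$. For fixed $\xi$, maximizing over $S$ is a static MNL problem with profits $\min\{r_i,\xi\}$ and a cardinality constraint. This problem is solvable in polynomial time (Rusmevichientong, Shen and Shmoys 2010). For the best pair $(\xi,S)$, the function $u(x)=\xi-(\xi-x)^+/\alpha$ is a supporting utility. $\square$

For instance, take $N=1/\alpha=\sqrt T$. The rate is linear with one display slot, and $\tilde\Theta(T^{3/4})$ with two.

### 7.3 Entropy Risk

For $\theta>0$, let $U(F)=-\frac1\theta\ln\int e^{-\theta x}\,dF(x)$.

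**Proposition 15.** *For every $\theta>0$, we have $\mathfrak R_T^*=\tilde\Theta(\sqrt{NT}+\Psi(T))$. For $1\le\theta\le\ln T$, this is $\tilde\Theta(\sqrt{NT}+\sqrt{e^\theta T})$.*

*Proof.* The criterion has the form in Theorem 4(b), with $\psi(x)=-e^{-\theta x}$ and $\phi(\lambda)=-\frac1\theta\ln(-\lambda)$. It also has $U(\delta_x)=x$, so Assumptions 1 and 2 hold. Next,
$$U(F)-U((1-p)F+p\delta_0)=\frac1\theta\ln\Big(1-p+\frac p{\int e^{-\theta x}dF}\Big),$$
which is largest at $F=\delta_1$. So Assumption 3 holds with $\omega(p)=\frac1\theta\ln(1+p(e^\theta-1))$. Theorems 4(b) and 11(a) give the first claim.

For $\theta\ge1$, the choice $p=e^{-\theta}$ and the inequality $\ln(1+x)\le\sqrt x$ give
$$\frac{\ln(3/2)}\theta\min\{n,\sqrt{e^\theta n}\}\le\Psi(n)\le\min\{n,\sqrt{e^\theta n}\}.$$
The second claim follows. $\square$

Entropy risk and $\mathrm{CVaR}_\alpha$ with $\alpha=e^{-\theta}$ thus have the same $\Psi$ up to a factor $\mathcal O(\theta)$. Yet for $K=2$ and $N=e^\theta=T^{1/4}$, their minimax regrets are $\tilde\Theta(T^{5/8})$ and $\tilde\Theta(T^{2/3})$ respectively. For small catalogs, the order of $\Psi$ does not determine the rate.

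## 8 Conclusion

We have found the minimax regret of MNL bandits under CVaR and entropy risk for arbitrary weights, up to logarithmic factors. When two products can be shown together, the seller can share rare no-purchase observations across the catalog. Sharing adds at most $\tilde{\mathcal O}(T^{2/3})$ to the regret for every monotone convex criterion, and CVaR shows that this exponent is optimal.

We have not determined the rate for every spectral measure when $N<T^{1/3}$, nor the rates when $K>N/4$. The Sharpe and Sortino ratios lie outside our assumptions. The constants and logarithmic factors have not been optimized.
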